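\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Blind reconstruction of networks from a single dynamical snapshot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion runs on an unknown unweighted network with $n$ nodes, from an unknown random initial state, and is observed only at time $T$. We show that one such snapshot, taken late enough and recorded accurately enough, determines every edge. For stochastic block models with degrees of order $d$, from just above the connectivity threshold up to $n^{1/5}$, the network can be reconstructed from $s$ snapshots once $sT\ge Cd\ln n$. Hence a single snapshot attains the exact recovery threshold of the fully observed model and identifies the link probabilities. For consensus dynamics on arbitrary networks of maximum degree $\Delta$, we determine the minimax number of noiseless snapshots at elapsed time $t$ up to constants: it is $1+(t^{-2}+\sqrt\Delta/t)\ln n$. Under measurement noise we find an order-optimal observation time. These results use exhaustive search. We also give a polynomial-time algorithm that reconstructs almost every graph from one snapshot taken at a polynomially large time.
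\end{abstract}

\section{Introduction}

Let $A$ be the unknown adjacency matrix of a network on $n$ nodes, and let $f(A)$ be the system matrix of a diffusion on it. We are given $s$ vectors
\begin{equation}\label{eq:model}
 y^{(i)}=f(A)^T x_0^{(i)}+\sigma w^{(i)},\qquad i=1,\dots,s.
\end{equation}
Here $T$ is the observation time, the initial states $x_0^{(i)}$ are random and unobserved, and $\sigma w^{(i)}$ is measurement noise. Nothing is recorded before time $T$. With $\sigma=0$ and $A$ drawn from a stochastic block model (SBM), this is the setting of Schaub, Segarra and Tsitsiklis~\cite{SST}, who estimate the partition and the parameters of the SBM. We ask when the same data determine $A$ itself.

\subsection{Motivation}
Three considerations shape the analysis in~\cite{SST}. With $s\ll n$ snapshots the edges appear to be out of reach, so one settles for a statistical model. The expected normalized adjacency matrix does not change when all link probabilities are rescaled, so the density is supplied as side information. Finally, the experiments favor intermediate observation times, which suggests that late snapshots have lost the relevant information.

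Each of these reflects the behavior of the sample covariance matrix and of its leading eigenpairs. They leave open what the snapshots contain, and at what rate observation time can be traded for samples. This matters when a snapshot is expensive, for example because measuring the system destroys it.

\subsection{Contributions}
First, for the dynamics of~\cite{SST} on sparse SBMs, we reconstruct the entire network when $sT\ge Cd\ln n$ (Theorem~\ref{thm:sbm}). The case $s=1$ is included. We prove a converse in the presence of exponentially small noise, which matches when $s\ge\ln d$ or when the signal-to-noise ratio of the SBM is bounded (Theorem~\ref{thm:sbmlower}).

Second, for consensus dynamics we drop the random graph model. We find the minimax sample complexity over all networks of maximum degree $\Delta$ as a function of time (Theorems~\ref{thm:all} and~\ref{thm:alllower}). Without noise it decreases all the way to one snapshot. With noise an intermediate time is best, and we determine the resulting sample complexity (Corollary~\ref{cor:time}).

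Third, we show that at polynomially large times a single snapshot can be decoded in polynomial time, for almost every graph (Theorem~\ref{thm:poly}).

\subsection{Related work}
Topology inference from diffused signals usually starts from the eigenvectors of the sample covariance matrix~\cite{SMMR,Pas}. The work closest to our consensus model is by Zhu, Schaub, Jadbabaie and Segarra~\cite{Zhu}. They allow weighted edges, and their finite-sample bounds for estimating the Laplacian with known dynamics assume $s\ge n$. For bounded degrees and short times, covariance thresholding~\cite{BL} needs order $\ln n$ snapshots. We know of no earlier guarantee of exact reconstruction in model~\eqref{eq:model} from $o(\ln n)$ snapshots.

Blind community detection is studied in~\cite{SST,Rod}, and Xing and Johansson~\cite{XJ} recover almost all labels from a transient state of a gossip process. These works do not recover edges. Edges can be learned from whole trajectories~\cite{BI}, and Du, Ha and Sol\'e-Pi~\cite{Du} determine the trade-off between the number and the length of voter model trajectories. There, a longer time supplies more observations. In our problem the data consist of $ns$ numbers whatever the value of $T$.

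Several of our tools are known. The growth of the Bhattacharyya distance under matrix powers follows from Araki's inequality~\cite{Araki}, and the form $J(P^r,Q^r)\ge rJ(P,Q)$ used below is due to Sra~\cite[Theorem 4.5]{Sra}. Our counting lemma combines compression by mistakes~\cite{FW} with the perceptron and log-determinant arguments of online learning~\cite{CL}. Reading hidden sets as overlapping cliques is familiar from dictionary learning~\cite{AGM}. The efficient algorithm relies on~\cite{KLL}, and lattice reduction is used for a different graph reconstruction problem in~\cite{CGT}.

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the problem. Sections~\ref{sec:sbm} and~\ref{sec:all} give the results for block models and for arbitrary networks. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:disc} discusses what remains open.

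\section{Preliminaries}\label{sec:prelim}

\subsection{Networks}
Graphs are undirected, have no loops, and are identified with their adjacency matrices. We write $N_A(j)$ for the set of neighbors of $j$, $d_j$ for its degree, and
\[
 D=\diag(d_1,\dots,d_n),\qquad L_A=D^{-1/2}AD^{-1/2},\qquad \Lambda_A=D-A .
\]
An isolated node gives a zero row of $L_A$. The number of edges in exactly one of $A$ and $B$ is $|A\triangle B|$. A \emph{trail} is a walk that repeats no edge. Transposition is denoted by $\top$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the parameters declared fixed. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{The stochastic block model}
Each node $i$ has a label $g_i\in\{1,\dots,k\}$. Edges are present independently with probabilities $\mathcal A_{ij}=\Omega_{g_ig_j}$, for a symmetric matrix $\Omega$. We use this formula on the diagonal of $\mathcal A$ as well, so $\mathcal A$ has rank at most $k$. Put $\delta_i=\sum_j\mathcal A_{ij}$ and $\mathcal L_{ij}=\mathcal A_{ij}/\sqrt{\delta_i\delta_j}$. Let $\mu_2$ be the eigenvalue of $\mathcal L$ with the second largest modulus.

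\begin{definition}
For $\kappa\in(0,1)$ and $d\le n^{1/5}$, the class $\mathcal M_n(d,\kappa)$ consists of the SBMs with
\[
 \max_{ij}\mathcal A_{ij}\le d/n,\qquad \min_i\delta_i\ge\max\{\kappa d,\ (1+\kappa)\ln n\}.
\]
\end{definition}

\subsection{A divergence between covariance matrices}
Let $\varphi(u)=\ln\cosh u$ and $\psi(u)=\min\{u^2,|u|\}$. We use the elementary inequalities
\begin{equation}\label{eq:elem}
 c\psi\le\varphi\le\psi,\qquad \psi(uv)\ge\psi(u)\psi(v),\qquad
 \ln(1+u^2)\le\psi(u),\qquad \tanh^2u\le2\varphi(u).
\end{equation}
For positive definite $P,Q$, write the eigenvalues of $Q^{-1}P$ in decreasing order as $e^{2u_j}$, where $u_j=u_j(P,Q)$. Define
\[
 J(P,Q)=\sum_j\varphi(u_j).
\]
This is twice the Bhattacharyya distance between the centered Gaussian laws with covariances $P$ and $Q$. Simultaneous diagonalization shows that
\begin{equation}\label{eq:tanh}
 (P+Q)^{-1/2}(P-Q)(P+Q)^{-1/2}\quad\text{has eigenvalues}\quad \tanh u_j .
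\end{equation}
For positive semidefinite matrices with a common range we restrict to that range. If the ranges differ we set $J=\infty$.

\begin{lemma}[\cite{Araki,Sra}]\label{lem:power}
For positive definite $P,Q$ and $r\ge1$,
\[
 J(P^r,Q^r)\ge\sum_j\varphi\bigl(r\,u_j(P,Q)\bigr)\ge rJ(P,Q).
\]
\end{lemma}
\begin{proof}
Araki's theorem states that the eigenvalues of $(Y^{1/2}XY^{1/2})^r$ are log-majorized by those of $Y^{r/2}X^rY^{r/2}$, for positive definite $X,Y$ and $r\ge1$. With $X=P$ and $Y=Q^{-1}$, the vector $r\,u(P,Q)$ is majorized by $u(P^r,Q^r)$. Both inequalities follow because $\varphi$ is convex and $\varphi(0)=0$.
\end{proof}

Powers preserve ranges, so $J(P^r,Q^r)\ge rJ(P,Q)$ also holds for semidefinite matrices.

\section{The blind reconstruction problem}\label{sec:problem}

\subsection{Dynamical model}
We consider two symmetric system matrices. The first is $f(A)=L_A$, the main example of~\cite{SST}. The second is the consensus matrix $f(A)=I-\alpha\Lambda_A$ of~\cite{Zhu}, with step size $\alpha$. In both cases, given $A$, a snapshot has covariance
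\[
 \Sigma_A=f(A)^{2T}+\sigma^2I .
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The coordinates of the vectors $x_0^{(i)}$ and $w^{(i)}$ are independent of each other and of $A$. They have mean zero and variance one, and their sub-Gaussian norms and their densities are bounded by a fixed constant $K$.
\end{assumption}

In the \emph{Gaussian case}, all these coordinates are standard normal.

\subsection{Problem description}
\begin{problem}[Network reconstruction from snapshots]
Given the snapshots~\eqref{eq:model}, the map $f$, and the values of $T$ and $\sigma$, output $A$ exactly.
\end{problem}

Whenever this problem can be solved, every statistical task that can be performed on the observed network can also be performed on the snapshots.

\section{Reconstruction of block models}\label{sec:sbm}

\subsection{Main results}
We maximize the Gaussian likelihood over a class $\mathcal G$ of graphs, whether or not the data are Gaussian.

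\begin{algorithm}[Network reconstruction]\label{alg}
The input consists of the snapshots and the class $\mathcal G$.
\begin{enumerate}
\item Keep the graphs $B\in\mathcal G$ for which the range of $\Sigma_B$ contains all snapshots. Among these, keep those for which $\Sigma_B$ has the smallest rank.
\item Return a remaining graph $\widehat A$ that minimizes $\sum_{i=1}^s\bigl(y^{(i)\top}\Sigma_B^{-1}y^{(i)}+\ln\det\Sigma_B\bigr)$. The inverse and the determinant are taken on the range of $\Sigma_B$.
\end{enumerate}
\end{algorithm}

Step 1 has no effect when $\sigma>0$. For block models we search over the \emph{typical} graphs of Definition~\ref{def:typ}. This class depends only on $n,d,\kappa$, so the density needs to be known only up to a constant factor.

\begin{theorem}\label{thm:sbm}
Fix $\kappa$. There are constants $C,\eta_0>0$ with the following property. Let $A$ be drawn from a model in $\mathcal M_n(d,\kappa)$, let $f(A)=L_A$, and let $0\le\sigma\le(\eta_0/\sqrt d)^T$. If
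\[
 sT\ge Cd\ln n,
\]
then Algorithm~\ref{alg}, run on the typical graphs, returns $A$ with high probability.
\end{theorem}

\begin{theorem}\label{thm:sbmlower}
Fix $\kappa$, $k$ and $\eta\in(0,1]$. There is a constant $c>0$ with the following property. Let $A$ be drawn from a $k$-block model in $\mathcal M_n(d,\kappa)$, let $f(A)=L_A$, and consider the Gaussian case with $\sigma=(\eta/\sqrt d)^T$. Put $\theta=\sqrt d\,|\mu_2|$. If
\[
 T\bigl(s+\ln(2+\theta)\bigr)\le cd\ln n,
\]
then every estimator of $A$ fails with high probability, even if it knows the partition and $\Omega$.
\end{theorem}

For fixed $\eta\in(0,\eta_0]$, the threshold is therefore at $sT\asymp d\ln n$ whenever $\ln(2+\theta)=O(s)$. This always holds for $s\ge\ln d$. It holds for every $s\ge1$ if $\theta$ is bounded. In the planted partition model, $\theta^2$ is comparable to the usual signal-to-noise ratio.

\begin{corollary}\label{cor:exact}
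Consider two equal groups with link probabilities $a\ln n/n$ within groups and $b\ln n/n$ across, where $a,b>0$ are fixed and $|\sqrt a-\sqrt b|>\sqrt2$. One snapshot $L_A^Tx_0$ with $T\ge C\ln^2n$ suffices to recover the partition exactly, with high probability, and to estimate both $a$ and $b$ consistently.
\end{corollary}
\begin{proof}
The condition implies $(a+b)/2>1$, so Theorem~\ref{thm:sbm} applies with $d=O(\ln n)$. Given $A$, the partition can be recovered by~\cite{ABH}. Counting the edges within and across the groups then estimates $a$ and $b$.
\end{proof}

If $|\sqrt a-\sqrt b|<\sqrt2$, exact recovery is impossible even from $A$~\cite{ABH}. Thus one snapshot has the same threshold as the full network. The scaling ambiguity noted in~\cite{SST} is present in $\mathcal L$, but the snapshots resolve it.

\subsection{Algorithm and proof ideas}
A snapshot lies in an ellipsoid whose axes shrink at different exponential rates. As $T$ grows the ellipsoid becomes thin, and a point in it is unlikely to lie in the ellipsoid of another network. The next lemma expresses this through $J$.

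\begin{lemma}\label{lem:error}
There is a constant $c=c(K)>0$ such that, for every fixed $A\in\mathcal G$,
\[
 \PP(\widehat A\ne A)\le\sum_{B\in\mathcal G\setminus\{A\}}\exp\bigl(-cs\,J(\Sigma_A,\Sigma_B)\bigr).
\]
\end{lemma}

When $\sigma=0$, Lemma~\ref{lem:power} gives $sJ(\Sigma_A,\Sigma_B)\ge sT\,J(f(A)^2,f(B)^2)$. Time thus enters the bound in the same way as the number of samples. What remains is a deterministic question about one step of the dynamics: how many graphs $B$ have $f(B)^2$ close to $f(A)^2$?

For $f(A)=L_A$, squaring can lose the graph altogether. For instance, a suitably labeled hexagon and two triangles have the same $L^2$. We prove that typical graphs are rigid: changing $m$ edges changes the support of $L_A^2$ in at least $cdm$ positions. This gives a one-step divergence of at least $cm/d$, while there are at most $n^{2m}$ such changes.

\section{Reconstruction of arbitrary networks}\label{sec:all}

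\subsection{Main results}
Let $\mathcal G_\Delta$ be the class of all graphs on $n$ nodes with maximum degree at most $\Delta$. In this section $f(A)=I-\alpha\Lambda_A$ with $0<\alpha\le1/(4\Delta)$, and $t=\alpha T$ is the elapsed time.

\begin{theorem}\label{thm:all}
There is a constant $C=C(K)$ such that the following holds for all $n\ge2$ and $\Delta\ge1$. If $0\le\sigma\le e^{-4t\Delta}$ and
\[
 s\,\psi(t\sqrt\Delta)\ge C\Delta\ln n,
\]
then for every $A\in\mathcal G_\Delta$, Algorithm~\ref{alg} run on $\mathcal G_\Delta$ returns $A$ with probability at least $1-1/n$. In particular, one snapshot suffices when $t\ge C\sqrt\Delta\ln n$.
\end{theorem}

\begin{theorem}\label{thm:alllower}
Fix $\kappa\in(0,1)$, let $3\le\Delta\le n^{1-\kappa}$ with $n$ large, and consider the Gaussian case with any $\sigma\ge0$. If an estimator succeeds with probability at least $1/2$ for every $A\in\mathcal G_\Delta$, then
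\[
 s\,\psi(\tau)\ge c\Delta\ln n,\qquad\text{where}\quad
 \tau=\min\bigl\{t\sqrt\Delta,\ \sigma^{-2}e^{-t\Delta/10}\bigr\}.
\]
For $\sigma=0$ we read $\tau=t\sqrt\Delta$.
\end{theorem}

In the setting of Theorem~\ref{thm:alllower}, let $s^*(T)$ be the least number of snapshots for which such an estimator exists.

\begin{corollary}\label{cor:time}
If $\sigma\le e^{-4t\Delta}$, then
\[
 s^*(T)\asymp1+\Bigl(\frac1{t^2}+\frac{\sqrt\Delta}{t}\Bigr)\ln n .
\]
If $0<\sigma\le1/\Delta$ and $h=\ln(1/\sigma)$, then
\[
 \min_T s^*(T)\asymp1+\Bigl(\frac{\Delta^2}{h^2}+\frac{\Delta^{3/2}}{h}\Bigr)\ln n,
\]
and this order is attained at $T=\lfloor h/(4\alpha\Delta)\rfloor$.
\end{corollary}
\begin{proof}
In the first case $\sigma^{-2}e^{-t\Delta/10}\ge e^{7t\Delta}\ge t\sqrt\Delta$, so the two theorems match. In the second case $\tau\le40h/\sqrt\Delta$ at all times. This is clear for $t\Delta\le40h$, and otherwise $\tau\le e^{-2h}\le h/\sqrt\Delta$. At the stated time we have $h/(8\Delta)\le t\le h/(4\Delta)$, so Theorem~\ref{thm:all} gives the matching upper bound.
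\end{proof}

For bounded degrees, the best achievable number of snapshots is thus of order $1+\ln n/\ln(1/\sigma)$. One snapshot at time $t=O(\ln n)$, with noise of size $n^{-C}$, determines any such network.

Theorem~\ref{thm:all} also covers SBMs of constant average degree, which lie in $\mathcal G_\Delta$ for $\Delta=\lceil\ln n\rceil$ with high probability. By~\cite{Mas,MNS}, two symmetric communities can therefore be weakly recovered from one consensus snapshot at time $t=O(\ln^{3/2}n)$, all the way down to the Kesten--Stigum threshold.

\subsection{A polynomial-time algorithm}
At later times the search can be avoided. The snapshot is dominated by its slowest mode, whose entries have algebraic ratios. We identify that mode exactly, subtract it, and repeat.

\begin{theorem}\label{thm:poly}
Let $\alpha=1/(4n)$ and $\gamma\in(0,1]$. Suppose that the eigenvalues of $\Lambda_A$ are simple and at least $\gamma$ apart, and that $T\ge4n^5/\gamma$. There is an algorithm that, given $f(A)^Tx_0$ to within Euclidean distance $4^{-T}$, returns $A$ with probability $1-O(1/n)$ in time polynomial in $n$ and $T$.
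\end{theorem}

For an Erd\H os--R\'enyi graph with fixed edge probability in $(0,1)$, all gaps of $\Lambda_A$ exceed $n^{-2}$ with high probability~\cite[Theorem 1.2]{CLNW}. Taking the edge probability $1/2$, almost every graph can be reconstructed in polynomial time from one snapshot at $T=4n^7$.

\section{Theoretical analysis}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:error}}
We use two results of Rudelson and Vershynin about a vector $\xi$ whose coordinates satisfy Assumption~\ref{ass}. The first is the moment generating function form of the Hanson--Wright inequality~\cite{RV1}: for symmetric $S$ with $\|S\|\le c$,
\begin{equation}\label{eq:hw}
 \E\exp(\xi^\top S\xi-\tr S)\le\exp(C\|S\|_F^2).
\end{equation}
The second is that the orthogonal projection of $\xi$ onto any $q$-dimensional subspace has density at most $(CK)^q$~\cite[Theorem 1.1]{RV2}.

A snapshot has a density on the range of $\Sigma_A$. Hence, almost surely, step 1 keeps exactly the graphs $B$ for which $\Sigma_B$ has the same range as $\Sigma_A$. Fix such a $B$ and work on this range. Put $u_j=u_j(\Sigma_A,\Sigma_B)$ and $r_j=e^{2u_j}$.

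For one snapshot $y$, let $\zeta$ be the vector $\Sigma_A^{-1/2}y$ in an orthonormal eigenbasis of $\Sigma_A^{1/2}\Sigma_B^{-1}\Sigma_A^{1/2}$. Then $\zeta=O\xi$, where $\xi=(x_0,w)$ and $O$ has orthonormal rows. This snapshot contributes
\[
 \ell=\sum_j\bigl[(r_j-1)\zeta_j^2-\ln r_j\bigr]
\]
to the criterion of $B$ minus that of $A$. By independence, Markov's inequality and a union bound, it suffices to find $\beta=\beta(K)>0$ such that
\begin{equation}\label{eq:mgf}
 \E e^{-\beta\ell/2}\le e^{-\beta J(\Sigma_A,\Sigma_B)/4}.
\end{equation}

Let $R$ be a large constant and $\beta=R^{-2}$. Put $a_j=\min\{r_j-1,R\}$. Then $\ell\ge\ell_1+\ell_2$, where
\[
 \ell_1=\sum_{r_j\le R^8}\bigl[a_j(\zeta_j^2-1)+(a_j-\ln r_j)\bigr],\qquad
 \ell_2=\sum_{r_j>R^8}\bigl[(r_j-1)\zeta_j^2-\ln r_j\bigr].
\]
For $r_j\le R^8$ we claim that
\[
 a_j-\ln r_j\ge\max\{a_j^2/(4R),\ \varphi(u_j)\}.
\]
If $r_j\le R+1$, this follows from $r-1-\ln r\ge(r-1)^2/(2\max\{r,1\})$ and $e^{2u}-1-2u\ge\varphi(u)$. Otherwise it follows from $R-8\ln R\ge R/4\ge4\ln R\ge u_j$. Since $\beta|a_j|\le1/R$, inequality~\eqref{eq:hw} gives, for large $R$,
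\[
 \ln\E e^{-\beta\ell_1}\le\sum_{r_j\le R^8}\bigl[C\beta^2a_j^2-\beta(a_j-\ln r_j)\bigr]
 \le-\frac\beta2\sum_{r_j\le R^8}\varphi(u_j).
\]
The density bound gives, again for large $R$,
\[
 \E e^{-\beta\ell_2}\le\prod_{r_j>R^8}CK\,r_j^{\beta}\sqrt{\frac{\pi}{\beta(r_j-1)}}
 \le\prod_{r_j>R^8}r_j^{-1/4}\le\prod_{r_j>R^8}e^{-\varphi(u_j)/2}.
\]
The Cauchy--Schwarz inequality yields~\eqref{eq:mgf}. \qed

\subsection{Proof of Theorem~\ref{thm:sbm}}
Throughout this subsection $n$ is large, and hence so is $d\ge\ln n$.

\begin{definition}\label{def:typ}
A graph $A$ is \emph{typical} if it has the following properties, where $c_1,C_1$ are constants depending on $\kappa$.
\begin{enumerate}
\item[(T1)] All degrees lie in $[c_1d,8d]$.
\item[(T2)] $\|Av\|\le C_1\sqrt d\,\|v\|$ whenever $v$ has at most $n/d$ nonzero entries.
\item[(T3)] Any two nodes, possibly equal, are joined by at most $C_1$ trails of length at most $4$.
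\item[(T4)] Let $\pi$ be any map from nodes to nodes that moves exactly $r$ nodes and takes each value at most $q$ times. Then at most $40qr$ ordered pairs $(i,j)$ satisfy $i\ne j$, $\pi(j)\ne j$ and $A_{i,\pi(j)}=A_{j,\pi(i)}=1$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typ}
For suitable $c_1,C_1$, a graph drawn from a model in $\mathcal M_n(d,\kappa)$ is typical and satisfies $\|A-\mathcal A\|\le C\sqrt d$, with high probability.
\end{lemma}

The proof is in the Appendix. Call two distinct nodes \emph{partners} in $A$ if they have a common neighbor. Let $\Gamma_A$ be the set of ordered pairs of partners.

\begin{lemma}[Rigidity]\label{lem:rigid}
If $A$ and $B$ are typical, then $|\Gamma_A\triangle\Gamma_B|\ge cd\,|A\triangle B|$.
\end{lemma}
\begin{proof}
Put $M=|\Gamma_A\triangle\Gamma_B|$ and $S_j=N_B(j)$. In this proof, partners are taken in $A$. Let $b_j$ count the ordered pairs of distinct nodes of $S_j$ that are not partners. Each such pair lies in $\Gamma_B\setminus\Gamma_A$, and by (T3) it is counted for at most $C_1$ values of $j$. Hence $\sum_jb_j\le C_1M$. Call $j$ \emph{good} if $b_j\le|S_j|^2/16$.

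\emph{Step 1: matching the neighborhoods of $B$ to those of $A$.}
Let $j$ be good. Some $u\in S_j$ has at most $|S_j|/16$ non-partners among the other nodes of $S_j$. At most $|S_j|/4$ nodes of $S_j$ have $|S_j|/4$ or more. So $u$ has a partner $v\in S_j$ with fewer than $|S_j|/4$, and at least $|S_j|/2$ nodes $w\in S_j\setminus\{u,v\}$ are partners of both $u$ and $v$.

Each such $w$ lies on a walk $u,z,w,z',v$ in $A$. If $z\ne z'$, this walk is a trail unless $(z,z')=(v,u)$, in which case $w$ is a common neighbor of $u$ and $v$. By (T3), the case $z\ne z'$ accounts for at most $2C_1$ nodes $w$. Every other $w$ is adjacent to one of the at most $C_1$ common neighbors of $u$ and $v$. Hence there is a node $\pi(j)$ with
\begin{equation}\label{eq:overlap}
 |S_j\cap N_A(\pi(j))|\ge c_2d,
\end{equation}
for a constant $c_2>0$.

Now take any $w\in S_j\setminus N_A(\pi(j))$. Each partner $v'\in N_A(\pi(j))$ of $w$ gives a walk $w,z,v',\pi(j)$. It is a trail, because $z\ne\pi(j)$ and $v'\notin\{w,z\}$. So $w$ has at most $C_1$ such partners, and~\eqref{eq:overlap} gives
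\[
 b_j\ge(c_2d-C_1)\,|S_j\setminus N_A(\pi(j))|.
\]
If $j$ is not good, set $\pi(j)=j$ and note that $|S_j|\le16b_j/(c_1d)$. Summing over all $j$,
\[
 U:=\sum_j|S_j\setminus N_A(\pi(j))|\le CM/d .
\]

\emph{Step 2: the matching moves few nodes.}
Let $q=\lceil9/c_2\rceil$. If $q$ good nodes had the same image, then~\eqref{eq:overlap}, (T3) for $B$, and inclusion--exclusion would give this image a degree of at least $qc_2d-C_1q^2>8d$ in $A$. So $\pi$ takes each value at most $q$ times.

Suppose that $\pi$ moves $r$ nodes. There are at least $c_1dr$ ordered pairs $(i,j)$ with $B_{ij}=1$ and $\pi(j)\ne j$. At most $U$ of them have $A_{i,\pi(j)}=0$. Because $B$ is symmetric, at most $U$ of them have $A_{j,\pi(i)}=0$. Property (T4) gives $c_1dr-2U\le40qr$, and so $dr\le CU$.

Therefore $\sum_j|S_j\setminus N_A(j)|\le U+8dr\le CM/d$. This bounds the number of edges of $B$ missing from $A$. Exchanging $A$ and $B$ completes the proof.
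\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Let $f(A)=L_A$ and $\sigma\le(\eta_0/\sqrt d)^T$, where $\eta_0$ is a small enough constant. If $A$ and $B$ are typical, then $J(\Sigma_A,\Sigma_B)\ge cT\,|A\triangle B|/d$.
\end{lemma}
\begin{proof}
Put $m=|A\triangle B|$, $P=\Sigma_A^{1/T}$ and $Q=\Sigma_B^{1/T}$. By Lemma~\ref{lem:power} it suffices to prove $J(P,Q)\ge cm/d$. We may assume that $m\ge1$ and that $P,Q$ have the same range. Let $F$ be the indicator matrix of $\Gamma_A$ minus that of $\Gamma_B$. Then $M:=\|F\|_F^2\ge cdm$ by Lemma~\ref{lem:rigid}.

We first bound $\langle F,P-Q\rangle$ from below. The off-diagonal entries of $L_A^2$ are at least $(8d)^{-2}$ on $\Gamma_A$ and vanish elsewhere, and likewise for $B$. Thus $\langle F,L_A^2-L_B^2\rangle\ge M/(8d)^2$.

To account for the noise, let $\varepsilon=\sigma^{1/T}\le\eta_0/\sqrt d$ and $g(x)=(x^{2T}+\varepsilon^{2T})^{1/T}-x^2$, so that $P=L_A^2+g(L_A)$. We have $0\le g\le\varepsilon^2$ and, for $x\neq0$,
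\[
 |g'(x)|=2|x|\Bigl[1-\Bigl(\frac{x^{2T}}{x^{2T}+\varepsilon^{2T}}\Bigr)^{1-1/T}\Bigr]
 \le\frac{2|x|\,\varepsilon^{2T}}{x^{2T}+\varepsilon^{2T}}\le2\varepsilon .
\]
A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Hence $\|g(L_A)-g(L_B)\|_F\le2\varepsilon\|L_A-L_B\|_F$.

Let $e_i$ be the absolute difference between the degrees of $i$ in $A$ and $B$. Then $e_i\le8d$ and $\sum_ie_i\le2m$. An entry of $L_A-L_B$ has modulus at most $C/d$ on a changed edge, and at most $C(e_i+e_j)/d^2$ on a common edge $\{i,j\}$. It follows that $\|L_A-L_B\|_F^2\le Cm/d^2\le CM/d^3$. For small $\eta_0$ we obtain
\begin{equation}\label{eq:signal}
 \langle F,P-Q\rangle\ge\frac{M}{(8d)^2}-\frac{C\eta_0M}{d^2}\ge\frac{cM}{d^2}.
\end{equation}

Next let $S=P+Q\preceq L_A^2+L_B^2+2\varepsilon^2I$. The function $S\mapsto\tr(FSFS)$ is monotone on positive semidefinite matrices, so
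\[
 \tr(FSFS)\le\sum_{X,Y\in\{L_A,\,L_B,\,\sqrt2\varepsilon I\}}\|XFY\|_F^2 .
\]
By (T1) and (T2), each of these three matrices $X$ satisfies $\|Xv\|\le Cd^{-1/2}\|v\|$ whenever $v$ has at most $n/d$ nonzero entries. The columns of $F$ have at most $Cd^2$ nonzero entries, and the rows of $XF$ have at most $Cd^3\le n/d$. Applying the bound to the columns of $F$ and then to the rows of $XF$ gives $\tr(FSFS)\le CM/d^2$.

Finally, \eqref{eq:tanh}, the Cauchy--Schwarz inequality and~\eqref{eq:elem} give
\[
 \langle F,P-Q\rangle^2\le\tr(FSFS)\sum_j\tanh^2u_j(P,Q)\le\frac{CM}{d^2}\,J(P,Q).
\]
With~\eqref{eq:signal}, this yields $J(P,Q)\ge cM/d^2\ge cm/d$.
\end{proof}

\begin{proof}[Concluding the proof of Theorem~\ref{thm:sbm}]
By Lemma~\ref{lem:typ} we may condition on a typical $A$. At most $n^{2m}$ graphs differ from $A$ in $m$ edges. Lemmas~\ref{lem:error} and~\ref{lem:sep} bound the error probability by $\sum_{m\ge1}n^{2m}e^{-csTm/d}$. This is at most $1/n$ when $sT\ge Cd\ln n$.
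\end{proof}

\subsection{Proof of Theorem~\ref{thm:sbmlower}}
The hypothesis implies $s\le n$ for large $n$. Let $X_0$ be the $n\times s$ matrix of initial states. Let $\mathcal E$ be the event that (T1) holds, $\|A-\mathcal A\|\le C\sqrt d$, and $\|X_0\|_F\le2\sqrt{ns}$. It has probability tending to one.

On $\mathcal E$ we have $\|L_A-D^{-1/2}\mathcal AD^{-1/2}\|\le C/\sqrt d$. The $(i,j)$ entry of $D^{-1/2}\mathcal AD^{-1/2}-\mathcal L$ has modulus at most $C(|d_i-\delta_i|+|d_j-\delta_j|)/(nd)$, and $\sum_i(d_i-\delta_i)^2=\|(A-\mathcal A)\mathbf 1\|^2\le Cnd$. Hence $\|L_A-\mathcal L\|\le C/\sqrt d$.

Order the eigenvalues of $L_A$ by decreasing modulus, starting with the eigenvalue $1$ and its unit eigenvector $v_1\propto D^{1/2}\mathbf 1$. By Weyl's inequality for singular values, the eigenvalues after the first have modulus at most $(\theta+C)/\sqrt d$. Those after the $k$th have modulus at most $C/\sqrt d$. Accordingly $X:=\sigma^{-1}L_A^TX_0$ splits as $v_1z^\top+X_2+X_3$, where $X_2$ has rank at most $k$ and
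\[
 \frac{\|z\|}{2\sqrt{ns}}\le\Bigl(\frac{\sqrt d}\eta\Bigr)^T,\qquad
 \frac{\|X_2\|_F}{2\sqrt{ns}}\le\Bigl(\frac{\theta+C}\eta\Bigr)^T,\qquad
 \frac{\|X_3\|_F}{2\sqrt{ns}}\le\Bigl(\frac C\eta\Bigr)^T .
\]
We cover the possible values of each term at radius $\sqrt{ns}$, using volumetric nets. For the first term there are at most $n^n$ degree sequences. For the second we cover the two factors of a singular value factorization, which have $k(n+s)$ entries. The logarithms of the three covering numbers are at most $n\ln n+CsT\ln d$, $CnT\ln(2+\theta)$ and $CnsT$. Thus, on $\mathcal E$, the matrix $X$ is within Frobenius distance $3\sqrt{ns}$ of a deterministic set $\mathcal X$ with
\[
 \ln|\mathcal X|\le Cn\bigl[\ln n+T\bigl(s+\ln(2+\theta)\bigr)\bigr].
\]

Let $\phi_v$ be the density of an $n\times s$ matrix with independent $N(0,v)$ entries. Given $X$, the data divided by $\sigma$ have density $\phi_1(Y-X)$. Since $\|Y-X\|_F^2\ge\frac12\|Y-X'\|_F^2-\|X-X'\|_F^2$, on $\mathcal E$ we have
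\[
 \phi_1(Y-X)\le e^{Cns}\sum_{X'\in\mathcal X}\phi_2(Y-X').
\]
The right-hand side depends on neither $A$ nor $X_0$. A graph satisfying (T1) has at least $c_1nd/2$ edges, so its prior probability is at most $(d/n)^{c_1nd/2}$. Integrating over the disjoint decision regions of an estimator $\widetilde A$ gives
\[
 \PP(\{\widetilde A=A\}\cap\mathcal E)\le(d/n)^{c_1nd/2}\,e^{Cns}\,|\mathcal X| .
\]
Because $d\le n^{1/5}$ and $d\to\infty$, this tends to zero if the constant $c$ in the theorem is small. \qed

\subsection{Proof of Theorem~\ref{thm:all}}
For $A,B\in\mathcal G_\Delta$ put
\[
 E=\Lambda_B-\Lambda_A,\qquad V(A,B)=\ln\det(I+E^2/\Delta).
\]

\begin{lemma}[Separation]\label{lem:sep2}
If $\sigma\le e^{-4t\Delta}$, then $J(\Sigma_A,\Sigma_B)\ge c\,\psi(t\sqrt\Delta)\,V(A,B)$.
\end{lemma}
\begin{proof}
The eigenvalues of $f(A)$ and $f(B)$ lie in $[1-2\alpha\Delta,1]\subseteq[e^{-4\alpha\Delta},1]$. So $P=f(A)^{2T}$ and $Q=f(B)^{2T}$ both dominate $\sigma^2I$. For positive numbers $p\ge q\ge\sigma^2$,
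\[
 \frac{p+\sigma^2}{q+\sigma^2}\ge\frac{p+q}{2q}\ge\sqrt{p/q}.
\]
Apply this to $p=v^\top Pv$ and $q=v^\top Qv$ for unit vectors $v$, and also with $P$ and $Q$ exchanged. The Courant--Fischer theorem gives $|u_j(\Sigma_A,\Sigma_B)|\ge|u_j(P,Q)|/2$. Hence $J(\Sigma_A,\Sigma_B)\ge cJ(P,Q)$.

We have $f(A)-f(B)=\alpha E$ and $f(A)+f(B)\preceq2I$. By~\eqref{eq:tanh}, the numbers $|u_j(f(A),f(B))|$, once sorted, dominate the singular values of $\alpha E/2$. Let $\lambda_j$ be the eigenvalues of $E$. Lemma~\ref{lem:power} with $r=2T$ and~\eqref{eq:elem} give
\[
 J(P,Q)\ge\sum_j\varphi(t\lambda_j)\ge c\,\psi(t\sqrt\Delta)\sum_j\ln(1+\lambda_j^2/\Delta).\qedhere
\]
\end{proof}

Counting the competitors $B$ by their number of changed edges would now be too wasteful. A dense block of changes can have few large eigenvalues, and hence a small value of $V$. The next lemma shows that such changes have short descriptions.

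\begin{lemma}[Counting]\label{lem:count}
Fix $A\in\mathcal G_\Delta$. There is an injective map that assigns to each $B\in\mathcal G_\Delta$ a set of at most $64\Delta\,V(A,B)$ triples $(i,j,e)$ with $i>j$ and $e\in\{-1,0,1\}$.
\end{lemma}
\begin{proof}
The off-diagonal entries of $E$ lie in $\{-1,0,1\}$ and determine $B$. Each row has at most $2\Delta$ nonzero off-diagonal entries. We process the columns $j=1,\dots,n$ in order, and predict the entries of column $j$ below the diagonal from the earlier columns.

For column $j$, start with $z=0\in\mathbb R^{j-1}$. For $i=j+1,\dots,n$, let $x_i=(E_{i1},\dots,E_{i,j-1})$, so that $\|x_i\|^2\le2\Delta$. If $|E_{ij}-\langle z,x_i\rangle|<1/2$, do nothing. Otherwise record $(i,j,E_{ij})$ and update
\[
 z\leftarrow z+\frac{\epsilon_i}{8\Delta}\,x_i,\qquad \epsilon_i=\operatorname{sign}(E_{ij}-\langle z,x_i\rangle).
\]
From the recorded triples one can replay this procedure, since an unrecorded entry is the integer nearest to its prediction. The map is therefore injective.

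Let $m_j$ be the number of records in column $j$. Take any $z^*\in\mathbb R^{j-1}$ and put $\rho_i=E_{ij}-\langle z^*,x_i\rangle$. At an update,
\[
 \epsilon_i\langle z^*-z,x_i\rangle\ge\tfrac12-|\rho_i|\ge\tfrac14-\rho_i^2 .
\]
So $\|z-z^*\|^2$ decreases by at least $(\frac18-\rho_i^2)/(4\Delta)$. Summing over the updates,
\begin{equation}\label{eq:mistakes}
 m_j\le32\Delta\|z^*\|^2+8\sum_{i>j}\rho_i^2 .
\end{equation}
The choice $z^*=0$ gives $m_j\le16\Delta$. Next let $E_j$ be the $j$th column of $E$, and $E_{<j}$ the matrix of the preceding columns. The ridge regression identity reads
\[
 \min_{z^*}\bigl(\Delta\|z^*\|^2+\|E_j-E_{<j}z^*\|^2\bigr)=\Delta q_j,\qquad
 q_j=E_j^\top(\Delta I+E_{<j}E_{<j}^\top)^{-1}E_j .
\]
With~\eqref{eq:mistakes}, we get $m_j\le32\Delta\min\{q_j,1\}\le64\Delta\ln(1+q_j)$. By the matrix determinant lemma, $\prod_j(1+q_j)=\det(I+EE^\top/\Delta)$. Summing over $j$ proves the claim.
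\end{proof}

\begin{proof}[Concluding the proof of Theorem~\ref{thm:all}]
The map of Lemma~\ref{lem:count} sends $A$ to the empty set, and there are at most $n^{3m}$ sets of $m$ triples. Lemmas~\ref{lem:error} and~\ref{lem:sep2} therefore give
\[
 \PP(\widehat A\ne A)\le\sum_{m\ge1}n^{3m}\exp\bigl(-cs\,\psi(t\sqrt\Delta)\,m/\Delta\bigr)\le1/n .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alllower}}
We may assume that $n=2N$ is even, by leaving one node isolated otherwise. Let $\mathcal R$ be the set of $\Delta$-regular graphs whose nontrivial adjacency eigenvalues have modulus at most $\omega=\min\{C\sqrt\Delta,\,0.95\Delta\}$. For a uniformly random $\Delta$-regular graph, the largest such modulus is, with high probability, $O(\sqrt\Delta)$ for all $\Delta\le n/2$~\cite{CGJ,TY}, and $2\sqrt{\Delta-1}+o(1)$ for fixed $\Delta\ge3$~\cite{Fri}. So $\mathcal R$ contains at least half of all $\Delta$-regular graphs.

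To count these, choose $\Delta$ disjoint perfect matchings of $K_{N,N}$ in succession. By the van der Waerden permanent bound, there are at least $N!\,2^{-N}\ge(N/(2e))^N$ choices at each step. Each union arises from at most $(\Delta!)^N$ sequences. Hence there are at least $(N/(2e\Delta))^{N\Delta}$ regular graphs, and $\ln|\mathcal R|\ge cn\Delta\ln n$.

For $A\in\mathcal R$, the matrix $\Sigma_A$ has eigenvalue $1+\sigma^2$ on $\mathbf 1$. Its other eigenvalues lie in $[\nu_-,\nu_+]$, where $\nu_\pm=(1-\alpha\Delta\pm\alpha\omega)^{2T}+\sigma^2$. Since $1-\alpha\Delta-\alpha\omega\ge1/2$, we have $\ln(\nu_+/\nu_-)\le8t\omega$. Since $\Delta-\omega\ge\Delta/20$, we also have $\ln(\nu_+/\nu_-)\le\sigma^{-2}e^{-t\Delta/10}$. Thus $\ln(\nu_+/\nu_-)\le C\tau$.

Let $\overline\Sigma$ equal $1+\sigma^2$ on $\mathbf 1$ and $\nu_+$ on $\mathbf 1^\perp$. Write the eigenvalues of $\Sigma_A$ on $\mathbf 1^\perp$ as $\nu_+e^{-x_j}$, with $0\le x_j\le C\tau$. Then
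\[
 \mathrm{KL}\bigl(N(0,\Sigma_A)\,\|\,N(0,\overline\Sigma)\bigr)=\frac12\sum_j(e^{-x_j}-1+x_j)\le Cn\,\psi(\tau).
\]
For $A$ uniform on $\mathcal R$, the mutual information between $A$ and the snapshots is therefore at most $Csn\,\psi(\tau)$. Fano's inequality gives $Csn\,\psi(\tau)+\ln2\ge\frac12\ln|\mathcal R|$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}
We use the theorem of Kannan, Lenstra and Lov\'asz~\cite{KLL}. Suppose that an algebraic number has degree at most $n$, and that its primitive integer minimal polynomial has coefficients bounded by $H$. Then this polynomial can be computed in polynomial time from $O(n^2+n\ln H)$ bits of the number. By the standard root separation bound, that many bits also single out the root. It can then be evaluated to any precision in time polynomial in $n$, $\ln H$ and the number of bits requested.

Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $\Lambda_A$, which lie in $[0,n]$, and let $v_j$ be corresponding unit eigenvectors. We first check that ratios of entries of $v_j$ satisfy these hypotheses. The adjugate of $\lambda_jI-\Lambda_A$ is a nonzero multiple of $v_jv_j^\top$. So if $v_j(b)\ne0$, then $v_j(a)/v_j(b)=p(\lambda_j)/q(\lambda_j)$, where the integer polynomials $p,q$ are cofactors of $\lambda I-\Lambda_A$ and $q(\lambda_j)\neq0$. Every conjugate $\lambda'$ of the algebraic integer $\lambda_j$ is an eigenvalue of $\Lambda_A$, so $|p(\lambda')|,|q(\lambda')|\le n^n$. The ratio is a root of the nonzero integer polynomial $\prod_{\lambda'}(q(\lambda')z-p(\lambda'))$. By Mignotte's bound on factors, it has degree at most $n$ and $\ln H=O(n^2\ln n)$. Thus $O(n^3\ln n)$ bits identify it.

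Put $\nu_j=1-\alpha\lambda_j\in[1/2,1]$ and $\beta_j=v_j^\top x_0$, so that $f(A)^Tx_0=\sum_j\beta_j\nu_j^Tv_j$. Each $\beta_j$ has variance one and density at most $CK$. Hence, with probability $1-O(1/n)$, we have $n^{-2}\le|\beta_j|\le n$ for all $j$. Assume this. Note also that $(\nu_{j+1}/\nu_j)^T\le e^{-\alpha\gamma T}\le e^{-n^4}$.

Suppose that $v_1,\dots,v_{j-1}$ have been identified exactly, up to sign. Project the input onto their orthogonal complement, with numerical error at most $4^{-T}$. The result is
\[
 r_j=\beta_j\nu_j^T(v_j+\epsilon_j),\qquad
 \|\epsilon_j\|\le n^2\bigl(n^{3/2}e^{-n^4}+2\cdot2^{-T}\bigr)\le e^{-n^4/2},
\]
for large $n$. Divide $r_j$ by an entry of largest modulus. This gives the corresponding ratios of entries of $v_j$ to $cn^4$ bits, and hence identifies $v_j$ exactly, up to sign. Since each stage ends with an exact description, errors do not accumulate.

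Finally, $\|r_j\|^{1/T}=\nu_j(1+O(\ln n/T))$. This yields estimates $\widehat\lambda_j$ with error $O(n\ln n/T)=o(1)$. The matrix $\sum_j\widehat\lambda_jv_jv_j^\top$ is within $o(1)$ of $\Lambda_A$ in operator norm, and rounding its entries gives $\Lambda_A$. There are $n$ stages, and each takes time polynomial in $n$ and $T$. \qed

\section{Discussion}\label{sec:disc}

A late snapshot of a diffusion stores the network in its low-order digits. In the regimes treated here, observation time can replace repeated experiments, to the extent that the accuracy of the measurements allows. Corollary~\ref{cor:time} quantifies this limit for consensus dynamics. It also shows that the high accuracy required by our single-snapshot results cannot be dispensed with. At a constant noise level, order $\ln n$ snapshots remain necessary even for bounded degrees. Our proofs rely on the edges being unweighted and on $f$ being known.

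Several questions remain open. Theorem~\ref{thm:sbm} is proved only for $d\le n^{1/5}$. Its converse needs a small amount of noise, and for $s=1$ and well-separated blocks the two bounds differ by a factor of at most $O(\ln d)$. We have not determined sharp constants. On the computational side, Algorithm~\ref{alg} takes exponential time, while Theorem~\ref{thm:poly} needs a much later snapshot and an eigenvalue gap that we have not established for block models. We do not know whether a single snapshot taken at logarithmic time can be decoded efficiently.

\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:typ}}
\emph{Property (T1).} The degree of node $i$ has mean $\delta\in[\delta_i-1,d]$. Chernoff's bounds give
\[
 \PP(d_i\le\epsilon\delta)\le e^{-\delta(1-\epsilon+\epsilon\ln\epsilon)},\qquad \PP(d_i\ge8d)\le(e/8)^{8d}.
\]
For small $\epsilon=\epsilon(\kappa)$ both are $o(1/n)$, and a union bound applies.

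\emph{Property (T2).} If edges are independent with probabilities at most $d/n$, and $d\ge\ln n$, then $\|A-\E A\|\le C\sqrt d$ with high probability~\cite[Theorem 5.2]{LR}. Also $\|\E A-\mathcal A\|\le1$, so $\|A-\mathcal A\|\le C\sqrt d$. If $v$ has at most $n/d$ nonzero entries, then $\|\mathcal Av\|\le(d/\sqrt n)\|v\|_1\le\sqrt d\,\|v\|$.

\emph{Property (T3).} Fix two nodes, possibly equal. The expected number of trails of length between $1$ and $4$ that join them is at most $4d^4/n\le4n^{-1/5}$. The probability that eleven edge-disjoint ones exist is therefore $O(n^{-11/5})$. So, with high probability, every pair of nodes has a set of at most $40$ edges that meets all such trails, namely the edges of a maximal edge-disjoint family. Let $K_\ell$ be the largest number of trails of length at most $\ell$ between two nodes. Splitting a trail at one of these edges gives $K_\ell\le1+80K_{\ell-1}^2$ for $\ell\le4$. Since $K_0=1$, the number $K_4$ is bounded.

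\emph{Property (T4).} Fix a map $\pi$ that moves $r\ge1$ nodes. There are at most $nr$ pairs $(i,j)$ with $i\ne j$ and $\pi(j)\ne j$. Each requires the two edges $\{i,\pi(j)\}$ and $\{j,\pi(i)\}$, which are distinct because only the second contains $j$. The probability that some $5r$ pairs require $10r$ distinct edges, all of them present, is at most
\[
 \binom{nr}{5r}(d/n)^{10r}\le(d^2/n)^{5r}\le n^{-3r}.
\]
At most $n^{2r}$ maps move $r$ nodes, so with high probability this happens for no $\pi$. If $\pi$ takes each value at most $q$ times, each edge is required by at most $4q$ pairs. From more than $40qr$ pairs with both edges present, we could then greedily select $5r$ that share no edge, which is a contradiction. \qed

\end{document}
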